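# Sharp Minimax Regret for Contextual Bandits with Kernel Policies and Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-action contextual bandits in which the learner competes with the unit ball of a reproducing kernel Hilbert space (RKHS) against an oblivious adversary. For smooth, strongly convex losses, Corcoran et al. state a dimension-independent average regret of $O(\sqrt{\log^3(T)/T})$. We prove a lower bound for every continuous kernel of rank at least two on a compact connected state space. For bounded losses with fixed curvature parameters and large $T$, it is tight up to a constant that does not depend on the kernel.

We also find the leading constant, for a class of kernels that includes the Gaussian, when the loss is the squared distance to an unknown policy plus oblivious noise with second moment at most $\sigma^2$. For the Gaussian kernel with fixed state dimension $n$ and action dimension $p$, the minimax average regret is

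$$(1+o(1))\;p\sigma\sqrt{\frac{(\log T)^{n+1}}{2^{n+1}\,(n+1)!\;T\,(\log\log T)^{n}}}.$$

For i.i.d. states from a worst-case distribution, it is smaller by a factor asymptotic to $\sqrt{\log T/(2n+2)}$. With this kernel, the rate $\sqrt{\log^3(T)/T}$ is attainable uniformly over state sequences if and only if $n\le2$.

## 1 Introduction

An agent that observes only the loss of its own action pays for learning twice. It must vary its actions to find out how they could be improved, and it must act on an imperfect estimate of the best action. In a contextual bandit the best action depends on an observed state, so what is learned in one state may be of little use in the next.

Corcoran, Pareek, Yang and Ravikumar proposed a model of this problem for continuous states and actions. The policy lies in an RKHS, and the loss is smooth and strongly convex in the action but otherwise arbitrary. They run bandit gradient descent on random features and state an average regret of $O(\sqrt{\log^3(T)/T})$, independent of the state and action dimensions. Their experiments use the Gaussian kernel and the squared distance to a target policy.

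Two features of their analysis leave the true rate open. Its constants involve the smallest positive eigenvalue of the kernel matrix of the $T$ states, which can tend to zero with $T$. It also needs each round's loss to be strongly convex in the feature weights, although that loss depends on them through a single inner product. For the Gaussian kernel the open question is the power of $\log T$, so bounds that hold up to logarithmic factors cannot settle it.

We make three contributions.

1. We prove a finite-horizon lower bound in terms of information gain, for continuous kernels on compact connected spaces (Theorem 1). For kernels of rank at least two and large $T$, it matches an upper bound with no logarithmic gap (Theorem 3).
2. For quadratic losses with noise bounded in second moment, we find the leading constant when the kernel has infinite rank and slowly varying information gain (Theorem 3).
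3. For the same losses and i.i.d. states, we show that the same formula holds with effective dimension in place of information gain, provided the effective dimension is slowly varying (Theorem 4).

The lower bound rests on two constructions. Weakly correlated noise makes the agent's estimation errors nearly uninformative, so that it must pay for exploration and for error separately. Connectedness supplies a fixed sequence of states, each exactly as novel as the one before. Along this sequence the product of the two costs is bounded below by the information gain, however the agent schedules its exploration.

## 2 Related Work

We draw on lower bounds for continuous-action bandits, on Newton methods with estimated gradients, and on complexity measures for kernels.

**Notation** The state space $S$ is a compact metric space. The kernel $k$ is continuous, positive semidefinite and nonzero, with $k(s,s)\le1$. Its RKHS is $\mathcal H$, its rank is $\dim\mathcal H$, and its feature map is $\phi(s)=k(s,\cdot)$. We set $k_0=\min_s k(s,s)$. Actions lie in $\mathbb R^p$. We write $f\sim g$ when $f/g\to1$.

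| Kernel and state space | States | Minimax average regret |
|---|---|---|
| Linear, unit ball of $\mathbb R^n$ | i.i.d. | $\sim p\sigma\sqrt{n/T}$ |
| Linear, unit ball of $\mathbb R^n$ | oblivious | $\sim p\sigma\sqrt{nL/T}$ |
| Gaussian, $[0,1]^n$ | i.i.d. | $\sim p\sigma\sqrt{(L/\log L)^n/(n!\,T)}$ |
| Gaussian, $[0,1]^n$ | oblivious | $\sim p\sigma\sqrt{L\,(L/\log L)^n/((n+1)!\,T)}$ |
| Sobolev of order $\nu>n/2$, $n$-torus | oblivious | $\Theta(T^{-2\nu/(4\nu+n)})$ |

Table 1: Results of this paper for quadratic losses (Assumption 2). Here $L=\frac12\log T$, and $T\to\infty$ with everything else fixed.

### 2.1 Lower Bounds for Continuous-Action Bandits

Without contexts, Shamir (2013) proved an $\Omega(p/\sqrt T)$ bound on average regret for quadratic losses. His argument uses the fact that actions near the optimum carry little information. Keskin and Zeevi (2014) expressed a similar tradeoff in dynamic pricing through the van Trees inequality (Gill and Levit, 1995), and our Lemma 1 follows that approach.

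With contexts, Chen and Gallego (2021) obtained the exponent $2/(4+n)$ for nonparametric pricing. Akhavan et al. (2024) found the minimax rate, up to logarithms, when the loss is Hölder continuous in the context. Both place regularity assumptions on the loss as a function of the state, whereas here only the policy is regular.

The closest construction to ours is due to Li, Wang and Zhou (2019). They use geometrically growing contexts to show that a $\sqrt{\log T}$ factor is necessary in finite-action linear bandits. Our Lemma 2 can be viewed as an extension of that idea to general kernels which preserves the leading constant.

### 2.2 Zeroth Order Newton Methods

Our upper bound combines known tools: the one-point gradient estimator of Flaxman et al. (2005), and the online Newton step of Hazan et al. (2007) in its kernel form (Calandriello et al., 2017). Xu and Wang (2024) similarly combine action perturbations with Newton steps for parametric contextual pricing. Their total regret bounds in dimension $n$ are $O(\sqrt{nT\log T})$ and $\Omega(\sqrt{nT})$. Our noise model, which bounds only second moments, is that of Akhavan et al. (2020).

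### 2.3 Information Gain and Effective Dimension

For a probability measure $\mu$ on $S$, let $\Sigma_\mu=\int\phi\phi^\top d\mu$. Define

$$\Gamma(\lambda)=\sup_\mu\,\log\det(I+\Sigma_\mu/\lambda),\qquad d(\lambda)=\sup_\mu\,\operatorname{tr}\big[\Sigma_\mu(\Sigma_\mu+\lambda I)^{-1}\big].$$

The first is twice the maximum information gain of Srinivas et al. (2010), with fractional designs allowed. The second is the maximum effective dimension. Janz et al. (2026) study the growth of these quantities, including for the Gaussian kernel. We need their leading constants, which we compute in Appendix F.

In kernel bandits it is the reward function that lies in the RKHS. For that problem, Ma and Scarlett (2026) give a general lower bound in terms of information gain. It is tight up to logarithms, and up to constants for particular kernels. We know of no earlier result that gives the leading constant of the minimax regret for kernel policies.

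Both $F=\Gamma$ and $F=d$ satisfy

$$F(\lambda)\le1/\lambda,\qquad F(\lambda)\le F(a\lambda)\le F(\lambda)/a\quad(0<a\le1),\tag{1}$$

so both are continuous and nonincreasing. We call $F$ *slowly varying* if $F(a\lambda)/F(\lambda)\to1$ as $\lambda\to0$, for every $a>0$.

## 3 Minimax Regret of Nonparametric Contextual Bandits

A policy is a map $s\mapsto W\phi(s)$, where $W:\mathcal H\to\mathbb R^p$ has Hilbert–Schmidt norm $\|W\|\le1$. In round $t$ the learner sees $s_t$, chooses any $a_t\in\mathbb R^p$, and observes $f_t=\ell_t(a_t)$. The states and losses are chosen in advance, independently of the learner's random seed. The average regret is

$$R(T)=\frac1T\,\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\min_{\|W\|\le1}\sum_{t=1}^T\ell_t(W\phi(s_t))\Big].$$

Corcoran et al. compete with the whole RKHS. This can only increase regret, so our lower bounds apply to their benchmark too.

The upper bound for oblivious states is attained by Algorithm 1, where $\|W\|_A^2=\operatorname{tr}(WAW^\top)$.

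> **Algorithm 1** Kernel Newton Step with Action Perturbations
>
> **Given:** curvature $m$, regularization $\lambda>0$, radius $\delta\in(0,1]$.
>
> Set $W_1=0$ and $A_0=\lambda TI$. For $t=1,\dots,T$:
>
> 1. Observe $s_t$. Set $\phi_t=\phi(s_t)$ and $A_t=A_{t-1}+\phi_t\phi_t^\top$.
> 2. Draw $u_t$ uniformly from the unit sphere of $\mathbb R^p$ and play $a_t=W_t\phi_t+\delta u_t$.
> 3. Observe $f_t$ and set $g_t=pf_tu_t/\delta$.
> 4. Let $W_{t+1}$ be the $\|\cdot\|_{A_t}$-projection of $W_t-m^{-1}g_t\phi_t^\top A_t^{-1}$ onto $\{\|W\|\le1\}$.

### 3.1 Regret Bounds

We consider two classes of losses.

**Assumption 1 (Bounded losses).** *Each $\ell_t$ is deterministic, $m$-strongly convex and $\beta$-smooth, with $|\ell_t(a)|\le C$ for $\|a\|\le2$. The parameters $0<m\le2\le\beta$ and $C\ge10$ are fixed.*

**Assumption 2 (Quadratic losses).** *For an unknown $W^*$ with $\|W^*\|\le1$,*

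$$\ell_t(a)=\|a-W^*\phi(s_t)\|^2+\xi_t,\qquad \mathbb E[\xi_t^2\mid s_1,\dots,s_T]\le\sigma^2,$$

*where $\sigma>0$. The offsets $\xi_t$ may be biased and correlated.*

Let $R^*_{\rm bdd}(T)$ and $R^*_{\rm quad}(T)$ be the minimax average regrets for these classes over deterministic state sequences. Let $R^*_{\rm iid}(T)$ be the minimax value under Assumption 2 when the states are i.i.d. from an unknown distribution chosen by the adversary. The rates will be the unique positive solutions of

$$r_T=p\sigma\sqrt{\Gamma(r_T)/T},\qquad \rho_T=p\sigma\sqrt{d(\rho_T)/T}.\tag{2}$$

By (1), both are at most $(p^2\sigma^2/T)^{1/3}$.

**Exploration and Error** We now describe the hard instances. Let $1/\epsilon\ge10$ be an integer. Fix the states and a subspace $V\subset\mathcal H$ of dimension $D\ge1$, identified with $\mathbb R^D$. Let $x(s)$ be the orthogonal projection of $\phi(s)$ onto $V$.

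Draw the entries of $W^*\in\mathbb R^{p\times D}$ independently with density $b^{-1}\cos^2(\pi w/2b)$ on $[-b,b]$, where $b=(pD)^{-1/2}$. Extend $W^*$ by zero on $V^\perp$. Then $\|W^*\|\le1$.

Partition the rounds into *blocks* of at most $\tau$ rounds, not necessarily consecutive, on each of which the state is constant. Let $x_i$ be the projected feature of block $i$. A block is *full* if it has $\tau$ rounds. The offsets are independent of $W^*$ and independent across blocks, with one of two laws.

* **(a) Correlated offsets.** Here $\tau=\epsilon^{-2}$. Within a block, the offsets are centered Gaussian with covariance $\sigma^2((1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top)$. Set $\sigma_0=\sigma$.
* **(b) Independent offsets.** Here $\tau=1$. The offsets share a $C^1$ density with finite Fisher information $\mathcal I$. Set $\sigma_0=1/(2\sqrt{\mathcal I})$.

The expected regret of a full block with mean action $\bar a_i$ is the sum of

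$$X_i=\mathbb E\sum_{t\in\text{block }i}\|a_t-\bar a_i\|^2\quad\text{(exploration)},\qquad E_i=\tau\,\mathbb E\|\bar a_i-W^*x_i\|^2\quad\text{(error)}.$$

For any other block, let $X_i$ be its whole expected regret and let $E_i=0$. We may assume that these quantities are finite. The information gathered in block $i$ will be bounded by

$$J_i=\frac4{\sigma^2}\Big(\frac{X_i}{1-\epsilon}+\epsilon E_i\Big)\ \text{ in case (a)},\qquad J_i=4\mathcal IE_i\ \text{ in case (b)}.$$

Let $X,E,J$ be the sums over all blocks. The total expected regret is $X+E$, and

$$X+E\ge(1-\epsilon)\,\sigma_0\sqrt{EJ}.\tag{3}$$

This is immediate in case (b). In case (a), $(1-\epsilon)^2\sigma^2EJ\le4(1-\epsilon)E\,(X+\epsilon E)\le(X+E)^2$.

**Lemma 1.** *Let $\mathcal P$ be a set of blocks whose union is an initial segment of the rounds, and let $i\in\mathcal P$ be full. For every learner and every $h\in V$,*

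$$\frac{E_i}\tau\ge2p\langle h,x_i\rangle-\pi^2p^2D\|h\|^2-\sum_{j\in\mathcal P}J_j\langle h,x_j\rangle^2.$$

**Equally Novel States** The next lemma releases the information gain in equal installments. It does so inside a subspace small enough for the prior term in Lemma 1 to be controlled.

**Lemma 2.** *Let $S$ be connected. Suppose that $\Gamma=\Gamma(\lambda)\ge1$ and*

$$G=(1-4\epsilon)\Gamma-\log\big(1+k_0/(\epsilon^2\lambda)\big)>0.$$

*Let $N\ge1$ be an integer and $v=G/N$. There are a subspace $V$ with $1\le D\le3\Gamma$, an operator $B_0\succeq(\epsilon^2\lambda\Gamma/v)I$ on $V$, and distinct states $z_1,\dots,z_N$ such that*

$$x_i^\top B_{i-1}^{-1}x_i=v\ \text{ for all }i,\qquad\text{where }x_i=x(z_i),\quad B_i=B_{i-1}+x_ix_i^\top.$$

Together, the two lemmas give the main lower bound.

**Theorem 1 (Lower Bound).** *Let $S$ be connected and let $1/\epsilon\ge10$ be an integer. Suppose that $1\le\Gamma(\lambda)\le\epsilon^3T$ and*

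$$\Gamma_\epsilon=(1-9\epsilon)\Gamma(\lambda)-\log\big(1+k_0/(\epsilon^2\lambda)\big)>0.$$

*For either offset law, there are a subspace $V$ and a fixed state sequence on which every learner, even one that knows the sequence, has*

$$R(T)\ge\min\Big\{\frac{\epsilon^3\lambda}{90},\ p\sigma_0\sqrt{\frac{\Gamma_\epsilon}T}\Big\}$$

*on average over $W^*$ and the offsets. In case (b) the states are distinct.*

Case (a) satisfies Assumption 2. Case (b) covers i.i.d. Gaussian noise of variance $\sigma^2$, with $\sigma_0=\sigma/2$.

Case (b) also covers the density $\cos^2(\pi\xi/2)$ on $[-1,1]$, with $\sigma_0=1/(2\pi)$. Every realization then satisfies Assumption 1. Since the states are distinct, each realization comes from one deterministic function $\ell(s,a)=\|a-W^*\phi(s)\|^2+\xi(s)$, observed without noise. This is the oracle of Corcoran et al.

**Theorem 2 (Upper Bound).** *On any state sequence, Algorithm 1 satisfies, under Assumption 1,*

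$$R(T)\le\frac{m\lambda}2+\frac{\beta\delta^2}2+\frac{p^2C^2\Gamma(\lambda)}{2m\delta^2T}.$$

*Under Assumption 2, with $m=2$, it satisfies*

$$R(T)\le\lambda+\delta^2+\frac{p^2}{4\delta^2T}\Big(\sigma\sqrt{\Gamma(\lambda)}+3\sqrt{R(T)/\lambda}\Big)^2.$$

These four statements are proved in Appendices A–D. Combining the two theorems determines the minimax regret.

**Theorem 3 (Oblivious States).** *Let $S$ be connected, and fix $k$, $p$ and $\sigma$.*

*(i) Suppose that $\dim\mathcal H\ge2$ or $k_0=0$. For all sufficiently large $T$,*

$$10^{-6}r_T\le R^*_{\rm quad}(T)\le3r_T,$$

*and, taking $\sigma=1$ in (2),*

$$10^{-6}r_T\le R^*_{\rm bdd}(T)\le\tfrac12(m+\beta+C^2/m)\,r_T.$$

*(ii) Suppose that $\Gamma$ is slowly varying, and that $\dim\mathcal H=\infty$ or $k_0=0$. Then*

$$R^*_{\rm quad}(T)\sim r_T.$$

*Proof.* Write $r=r_T$. The uniform measure on $q$ states with linearly independent features gives

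$$\Gamma(\lambda)\ge q\log(1/\lambda)-O(1)\qquad\text{for each integer }q\le\dim\mathcal H.\tag{4}$$

Since $r\to0$, we have $\Gamma(r)\to\infty$. By (2), $\Gamma(r)=o(T)$.

For the upper bound under Assumption 1, take $\lambda=\delta^2=r$ in Theorem 2. This is valid whenever $r\le1$.

Under Assumption 2, fix $a\in(0,1]$ and take $\lambda=ar$ and $\delta^2=r/2$. By (2), the ratio $y=R(T)/r$ satisfies

$$y\le a+\frac12+\frac12\left(\sqrt{\frac{\Gamma(ar)}{\Gamma(r)}}+\frac{3\sqrt y}{\sigma\sqrt{a\Gamma(r)}}\right)^2.$$

By (1) and $\Gamma(r)\to\infty$, this forces $y$ to be bounded. Hence

$$y\le a+\frac12+\frac{\Gamma(ar)}{2\Gamma(r)}+o(1).$$

Take $a=1$ for (i). For (ii), let $T\to\infty$ and then $a\to0$.

For the lower bounds in (i), apply Theorem 1 with $\epsilon=1/20$ and $\lambda=r$. Either (4) with $q=2$ or the hypothesis $k_0=0$ gives $\Gamma_\epsilon\ge\Gamma(r)/25$ for large $T$. The minimum in Theorem 1 is then $r/720000$, both for the correlated offsets and for the bounded ones.

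For (ii), take $\lambda=90r/\epsilon^3$ and the correlated offsets. Slow variation, together with (4) or $k_0=0$, gives $\Gamma_\epsilon=(1-9\epsilon-o(1))\Gamma(r)$. Thus $\liminf R^*_{\rm quad}(T)/r\ge\sqrt{1-9\epsilon}$. Let $\epsilon\to0$. □

Neither hypothesis of part (i) can be dropped for quadratic losses. If $S$ is finite, the learner can probe each state on its first $\lceil\sqrt T\rceil$ visits and then play the average of the labels defined in Appendix E. Its regret is $O(T^{-1/2})=o(r_T)$. A two-point space therefore shows that connectedness is needed, and a one-point space shows that the rank condition is needed.

When the states are i.i.d., the learner can do all its exploration at the start, and the relevant complexity measure changes.

**Theorem 4 (Independent States).** *Fix $k$, $p$ and $\sigma$, and suppose that $d$ is slowly varying. Then, whether or not $S$ is connected,*

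$$R^*_{\rm iid}(T)\sim\rho_T.$$

The proof is in Appendix E.

## 4 Examples

**Gaussian Kernel in Fixed Dimension** Let $S\subset\mathbb R^n$ be compact and connected with nonempty interior, and fix any bandwidth. With $L=\log(1/\lambda)\to\infty$, Appendix F shows that

$$\Gamma(\lambda)\sim\frac{L}{(n+1)!}\Big(\frac L{\log L}\Big)^n,\qquad d(\lambda)\sim\frac1{n!}\Big(\frac L{\log L}\Big)^n.\tag{5}$$

Both functions are slowly varying, and $\log(1/r_T)\sim\log(1/\rho_T)\sim\frac12\log T$. Theorems 3 and 4 give the Gaussian rows of Table 1. The leading constants depend on neither the bandwidth nor the shape of $S$.

Theorem 3(i) also gives

$$R^*_{\rm bdd}(T)=\Theta\left(p\sqrt{\frac{(\log T)^{n+1}}{T(\log\log T)^n}}\right).$$

So the rate $\sqrt{\log^3(T)/T}$ can be strictly improved for $n=1$ and $n=2$, the dimensions in the experiments of Corcoran et al. For $n\ge3$, no algorithm attains it uniformly over state sequences.

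**Gaussian Kernel in High Dimension** For every kernel and all $T\ge p^2$, Theorem 2 with $\lambda=\delta^2=(p^2/T)^{1/3}$ gives $R^*_{\rm bdd}(T)=O((p^2/T)^{1/3})$. No better bound can be independent of the state dimension.

**Corollary 1.** *There are absolute constants $c_0,C_0>0$ such that, for $k(s,s')=e^{-\|s-s'\|^2/2}$ on $[0,1]^n$ with $n\ge2\log T$ and $T\ge C_0p^2$,*

$$R^*_{\rm bdd}(T)\ge c_0\,(p^2/T)^{1/3}.$$

*Proof.* Let $\lambda=(p^2/T)^{1/3}$, and let $\mu$ be uniform on $\{0,1\}^n$. The nonzero eigenvalues of $\Sigma_\mu$ are products of $n$ factors $(1\pm e^{-1/2})/2$. They sum to one, and each is at most $0.81^n\le\lambda$. Hence $(\log2)/\lambda\le\Gamma(\lambda)\le1/\lambda$.

For $\epsilon=1/20$ and large enough $C_0$, the hypotheses of Theorem 1 hold and $\Gamma_\epsilon\ge1/(4\lambda)$. Then $p\sqrt{\Gamma_\epsilon/T}\ge\lambda/2$. Apply Theorem 1 with bounded offsets. □

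**Linear and Sobolev Kernels** For the linear kernel on the unit ball of $\mathbb R^n$, we have $k_0=0$. Concavity gives $\Gamma(\lambda)=n\log(1+1/(n\lambda))$ and $d(\lambda)=n/(1+n\lambda)$.

For a translation-invariant kernel on the $n$-torus, concavity and averaging over shifts show that the uniform measure attains $\Gamma$. If the Fourier coefficients are $\Theta((1+\|j\|)^{-2\nu})$, then $\Gamma(\lambda)=\Theta(\lambda^{-n/(2\nu)})$. Solving (2) gives the remaining rows of Table 1.

## 5 Conclusion

For continuous kernels of rank at least two on compact connected spaces, information gain determines the asymptotic minimax regret of smooth, strongly convex contextual bandits with no logarithmic gap. For quadratic losses and kernels such as the Gaussian, it also determines the leading constant, and effective dimension does the same for i.i.d. states. We have not determined the leading constant for polynomially growing information gain or for independent noise, nor the optimal dependence on $\beta/m$.

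## References

A. Akhavan, M. Pontil, and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In *NeurIPS*, 2020.

A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

D. Calandriello, A. Lazaric, and M. Valko. Second-order kernel online convex optimization with adaptive sketching. In *ICML*, 2017.

N. Chen and G. Gallego. Nonparametric pricing analytics with customer covariates. *Operations Research*, 2021.

C. Corcoran, H. Pareek, I. Yang, and P. Ravikumar. Nonparametric contextual bandit optimization via random approximation. Manuscript.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

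E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

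N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *ICML*, 2010.

J. Xu and Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. In *ICML*, 2024.

# Appendix

## A Proof of Lemma 1

Restrict attention to the rounds in $\mathcal P$, and let $\varphi$ be the joint density of their offsets. Let $P_0$ be the prior density, and write $W$ for $W^*$. Given the learner's seed, each action is a function of the earlier feedback. The joint density of $W$ and the feedback is therefore

$$P(W,f)=P_0(W)\,\varphi\Big(\big(f_t-\|a_t-Wx(s_t)\|^2\big)_t\Big).$$

For fixed $f$, this is a nonnegative, compactly supported $C^1$ function of $W$. In particular, its gradient vanishes wherever it does.

Define the score $Z=(\nabla_W\log P)h\in\mathbb R^p$. Then $Z=Z_0+Z_1$, where

$$Z_0=(\nabla\log P_0)h,\qquad Z_1=2\sum_t\Delta_t\,\partial_t\log\varphi(\xi),\qquad\Delta_t=\langle h,x(s_t)\rangle\,(a_t-Wx(s_t)).$$

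The entries of $\nabla\log P_0$ are independent and centered, with variance $\pi^2/b^2=\pi^2pD$. Hence $\mathbb E\|Z_0\|^2=\pi^2p^2D\|h\|^2$.

In case (b), $Z_1$ is a sum of martingale differences given $W$. Thus

$$\mathbb E\|Z_1\|^2=4\mathcal I\sum_t\mathbb E\|\Delta_t\|^2=\sum_{j\in\mathcal P}J_j\langle h,x_j\rangle^2.$$

In case (a), write the covariance of the offsets as $Q=UU^\top$, with $U$ lower triangular in time order. Then $\xi=U\zeta$ for a standard Gaussian vector $\zeta$. If $\Delta$ is the matrix with rows $\Delta_t^\top$, then

$$Z_1^\top=-2\zeta^\top U^{-1}\Delta.$$

Row $t$ of $U^{-1}\Delta$ is determined by the seed, $W$ and $\zeta_1,\dots,\zeta_{t-1}$. So $Z_1$ is again a sum of martingale differences given $W$, and $\mathbb E\|Z_1\|^2=4\,\mathbb E\operatorname{tr}(\Delta^\top Q^{-1}\Delta)$.

This trace splits over the blocks. On every block, $Q\succeq(1-\epsilon)\sigma^2I$. On a full block, $\mathbf 1$ is an eigenvector with eigenvalue at least $\epsilon\tau\sigma^2=\sigma^2/\epsilon$. Splitting the rows of each full block into their mean and their deviations from it gives

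$$\mathbb E\|Z_1\|^2\le\sum_{j\in\mathcal P}J_j\langle h,x_j\rangle^2.$$

In both cases $\mathbb E[Z_1\mid W]=0$, so $\mathbb E\|Z\|^2=\mathbb E\|Z_0\|^2+\mathbb E\|Z_1\|^2$.

Finally, $\bar a_i$ depends only on the seed and $f$. Integration by parts in each of the $p$ rows of $W$ gives

$$\mathbb E\langle\bar a_i-Wx_i,Z\rangle=p\langle h,x_i\rangle.$$

Fubini's theorem applies because both vectors are square integrable. Expanding $\mathbb E\|\bar a_i-Wx_i-Z\|^2\ge0$ proves the lemma. □

## B Proof of Lemma 2

Suppose that $M-I$ and $\Sigma$ are positive semidefinite and trace class. Monotonicity and concavity of $\log\det$ give

$$\log\det(I+\Sigma)\le\log\det(M+\Sigma)\le\log\det M+\operatorname{tr}(M^{-1}\Sigma).\tag{6}$$

**The subspace.** Let $\eta=\epsilon\lambda\Gamma$ and start from $M=I$. Applying (6) to $\Sigma_\mu/\lambda$ gives

$$\Gamma\le\log\det M+\lambda^{-1}\max_s\phi(s)^\top M^{-1}\phi(s).$$

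So, while $\log\det M<(1-\epsilon)\Gamma$, some feature $y=\phi(s)$ has $y^\top M^{-1}y>\eta$. Add $yy^\top/\eta$ to $M$, which at least doubles its determinant.

The process stops after choosing $y_1,\dots,y_q$, where $1\le q\le\Gamma/\log2+1\le3\Gamma$. Let $V$ be their span. Each $y_j$ equals $x(s)$ for some state $s$, and on $V$,

$$\log\det\Big(I+\eta^{-1}\sum_jy_jy_j^\top\Big)\ge(1-\epsilon)\Gamma.\tag{7}$$

**The states.** Let $z_0$ minimize $k(s,s)$. Set $\alpha=\epsilon\eta/v$ and

$$B_0=\alpha I+x(z_0)x(z_0)^\top/v.$$

Suppose that $z_1,\dots,z_{i-1}$ have been chosen, with $i\le N$. Since $\Gamma\ge1$,

$$\log\det(B_{i-1}/\alpha)\le\log\Big(1+\frac{k_0}{\epsilon^2\lambda}\Big)+(i-1)\log(1+v)\le(1-4\epsilon)\Gamma.$$

The function $g(s)=x(s)^\top B_{i-1}^{-1}x(s)$ is continuous, and $g(z_0)<v$. If $g<v$ everywhere, then (6) with $M=B_{i-1}/\alpha$ shows that the left side of (7) is strictly less than

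$$(1-4\epsilon)\Gamma+q\alpha v/\eta=(1-4\epsilon)\Gamma+\epsilon q\le(1-\epsilon)\Gamma.$$

This contradicts (7). Since $S$ is connected, some $z_i$ has $g(z_i)=v$. This state is new, because $g(z_j)\le v/(1+v)$ for $1\le j<i$. □

## C Proof of Theorem 1

Write $\Gamma=\Gamma(\lambda)$ and note that $\Gamma_\epsilon=G-5\epsilon\Gamma$, so $G>0$. Apply Lemma 2 with $N=\lfloor T/\tau\rfloor$. Present $z_1,\dots,z_N$ in order, for $\tau$ rounds each. Any remaining rounds form a last block with an arbitrary state.

Since $\tau\le\epsilon^{-2}$ and $1\le\Gamma\le\epsilon^3T$, we have $\tau\le\epsilon T$. Therefore

$$\tau N\ge(1-\epsilon)T,\qquad v=\frac GN\le\frac{(1-4\epsilon)\epsilon^3T}{(1-\epsilon)\epsilon^2T}\le\epsilon.$$

Let $h_i=cB_{i-1}^{-1}x_i$, with $c>0$ to be chosen. The Sherman–Morrison formula gives

$$h_ih_i^\top=c^2(1+v)(B_{i-1}^{-1}-B_i^{-1}).$$

Telescoping yields $\sum_{i\ge j}h_ih_i^\top\preceq c^2(1+v)B_{j-1}^{-1}$. Consequently,

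$$\sum_{i\ge j}\langle h_i,x_j\rangle^2\le c^2(1+v)v,\qquad\sum_i\|h_i\|^2\le c^2(1+v)\frac{Dv}{\epsilon^2\lambda\Gamma}.$$

The first bound does not depend on $j$, which is why the timing of exploration does not matter.

Apply Lemma 1 to block $i$ with $h=h_i$ and $\mathcal P=\{1,\dots,i\}$, and sum over $i\le N$. Using $D\le3\Gamma$ and $9\pi^2\le90$, we obtain

$$\frac E\tau\ge2pcNv-c^2(1+v)v\Big(J+\frac{90p^2\Gamma}{\epsilon^2\lambda}\Big).$$

Maximizing over $c$ gives

$$E\Big(J+\frac{90p^2\Gamma}{\epsilon^2\lambda}\Big)\ge\frac{p^2\tau NG}{1+v}\ge(1-2\epsilon)p^2TG.$$

If $E\ge\epsilon^3\lambda T/90$, the theorem follows. Otherwise, since $G\le\Gamma$, we have $EJ\ge p^2T(G-3\epsilon\Gamma)$. By (3),

$$(X+E)^2\ge(1-\epsilon)^2p^2\sigma_0^2T(G-3\epsilon\Gamma)\ge p^2\sigma_0^2T\,\Gamma_\epsilon.\qquad\square$$

## D Proof of Theorem 2

Condition on the losses and fix a comparator $W$. Let $\bar\ell_t(a)$ be the average of $\ell_t$ over the ball of radius $\delta$ around $a$. This function is $m$-strongly convex. By the identity of Flaxman et al. (2005), the mean of $g_t$ given the past is $\nabla\bar\ell_t(W_t\phi_t)$.

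The function $\frac\beta2\|\cdot\|^2-\ell_t$ is convex. Its average over a sphere is therefore at least its average over the enclosed ball, which is at least its value at the center. With $\omega=p/(p+2)$, this gives for every $a$

$$\mathbb E_u\ell_t(a+\delta u)-\bar\ell_t(a)\le\tfrac\beta2(1-\omega)\delta^2,\qquad\bar\ell_t(a)-\ell_t(a)\le\tfrac\beta2\omega\delta^2.$$

Writing $e_t=(W_t-W)\phi_t$, we conclude that

$$\mathbb E[\ell_t(a_t)-\ell_t(W\phi_t)]\le\tfrac\beta2\delta^2+\mathbb E\big[\langle g_t,e_t\rangle-\tfrac m2\|e_t\|^2\big].$$

Let $v_t=\phi_t^\top A_t^{-1}\phi_t$. The projection does not increase the distance to $W$, so

$$\|W_{t+1}-W\|_{A_t}^2\le\|W_t-W\|_{A_{t-1}}^2+\|e_t\|^2-\tfrac2m\langle g_t,e_t\rangle+m^{-2}\|g_t\|^2v_t.$$

Sum over $t$, use $\|W\|_{A_0}^2\le\lambda T$, and average over the losses. This yields

$$R(T)\le\frac{m\lambda}2+\frac{\beta\delta^2}2+\frac{p^2}{2m\delta^2T}\sum_tv_t\,\mathbb Ef_t^2.\tag{8}$$

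We have $v_t\le-\log(1-v_t)=\log\det(A_{t-1}^{-1}A_t)$, so $\sum_tv_t\le\Gamma(\lambda)$. Since $\|a_t\|\le2$, Assumption 1 gives $|f_t|\le C$. This proves the first claim.

Under Assumption 2, $f_t=\xi_t+q_t$, where $q_t=\|a_t-W^*\phi_t\|^2\in[0,9]$ and $\sum_t\mathbb Eq_t=TR(T)$. Since $v_t\le1/(\lambda T)$, Minkowski's inequality gives

$$\Big(\sum_tv_t\,\mathbb Ef_t^2\Big)^{1/2}\le\sigma\sqrt{\Gamma(\lambda)}+3\sqrt{R(T)/\lambda}.$$

Substitute this in (8) with $m=\beta=2$. □

## E Proof of Theorem 4

Write $\rho=\rho_T$. By (1) and (2), $\rho\to0$ and $d(\rho)=O(T^{1/3})$. Since $k\ne0$, we also have $\liminf d(\rho)\ge1$, and hence $T\rho\to\infty$. Fix an integer $1/\epsilon\ge10$ and take $T$ large.

**Lower bound.** Let $\lambda=10\rho/\epsilon$. Choose $\mu$ attaining at least a $1-\epsilon$ fraction of the supremum that defines $d(\lambda/\epsilon)$. Let $V$ be the span of the eigenvectors of $\Sigma_\mu$ with eigenvalues at least $\lambda$, and let $D=\dim V$. Then $D\le2d(\lambda)=O(T^{1/3})$.

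An eigenvalue $w<\lambda$ satisfies $w/(w+\lambda/\epsilon)\le2\epsilon w/(w+\lambda)$. Slow variation therefore gives

$$D\ge(1-\epsilon)\,d(\lambda/\epsilon)-2\epsilon\,d(\lambda)\ge(1-4\epsilon)\,d(\rho).$$

We use the theorem of Kiefer and Wolfowitz (1960). It states that a compact set spanning $\mathbb R^D$ carries a probability measure with at most $D(D+1)/2$ atoms whose second moment $\Sigma_*$ satisfies $x^\top\Sigma_*^{-1}x\le D$ on the whole set, with equality on the atoms.

Apply this theorem to $x(S)$, and draw the states i.i.d. from the resulting measure. Integrating the inequality against $\mu$ gives $\operatorname{tr}\Sigma_*^{-1}\le D/\lambda$.

Let $\widehat\Sigma=T^{-1}\sum_tx(s_t)x(s_t)^\top$. Then

$$\mathbb E\big\|\Sigma_*^{-1/2}\widehat\Sigma\,\Sigma_*^{-1/2}-I\big\|_F^2\le D^2/T\to0.$$

So $\widehat\Sigma\preceq(1+\epsilon)\Sigma_*$ with probability $1-o(1)$. Condition on such a state sequence. On all other sequences the regret is nonnegative.

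Group the visits to each atom into blocks of $\tau=\epsilon^{-2}$, and use the correlated offsets. At most $\tau D^2\le\epsilon T$ rounds lie outside full blocks. Apply Lemma 1 with $h_i=c\Sigma_*^{-1}x_i$ and $\mathcal P$ the set of all blocks. Over the full blocks,

$$\tau\sum_ih_ih_i^\top\preceq c^2(1+\epsilon)T\,\Sigma_*^{-1}.$$

Summing the lemma over these blocks gives

$$E\ge2pc(1-\epsilon)TD-c^2(1+\epsilon)TD\,(J+\pi^2p^2D/\lambda).$$

Maximizing over $c$ yields $E(J+\pi^2p^2D/\lambda)\ge(1-3\epsilon)p^2TD$.

Thus either $E\ge T\rho$ or $EJ\ge(1-4\epsilon)p^2TD$. By (2) and (3), $X+E\ge(1-5\epsilon)T\rho$ in both cases. Average over the states, let $T\to\infty$, and then let $\epsilon\to0$.

**Upper bound.** Write $\theta_t=W^*\phi_t$. To *probe* at center $c$ with radius $\delta$, play $c+\delta u_t$ with $u_t$ uniform on the sphere, and record the label

$$y_t=c-\frac p{2\delta}f_tu_t.$$

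Given all states, all offsets and the past, $y_t$ has mean $\theta_t$. So, given the states, the errors $y_t-\theta_t$ are centered and uncorrelated, with mean square at most $p^2\mathbb Ef_t^2/(4\delta^2)$.

The learner probes for the first $T_0=\lceil T\rho/(2\epsilon)\rceil=o(T)$ rounds. It partitions $S$ into finitely many Borel cells, on each of which $\phi$ has diameter at most $\epsilon$.

* On the first $\lceil p^2(\sigma+4)^2/\epsilon^2\rceil$ visits to a cell, it probes at center $0$ with radius $1$.
* It then averages these labels and projects the average onto the unit ball. On later visits to the cell, it probes at this center with radius $\sqrt\epsilon$.

Condition on the states. The initial probes have $\mathbb Ef_t^2\le(\sigma+4)^2$, and there are $O(1)$ of them. Each center therefore has mean squared error at most $2\epsilon^2$ at every state of its cell.

A later probe has regret at most $9$ and expected regret at most $\epsilon+2\epsilon^2$. It therefore has $\mathbb Ef_t^2\le(\sigma+6\sqrt\epsilon)^2$. So the probing phase has total regret at most $(\frac12+\epsilon+o(1))T\rho$, and every label has mean squared error at most

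$$\varsigma^2=\frac{p^2(\sigma+6\sqrt\epsilon)^2}{4\epsilon}.$$

Set $\lambda=\sqrt\epsilon\,\rho$, $\Lambda=\lambda(T_0+1)$ and $A=\Lambda I+\sum_{t\le T_0}\phi_t\phi_t^\top$. In the remaining rounds the learner plays the ridge estimate $\widehat W=\sum_{t\le T_0}y_t\phi_t^\top A^{-1}$.

We bound its risk by the exchangeability argument of Mourtada and Rosasco (2022). Given the states, its mean squared error at a later feature $\phi$ is at most

$$\Lambda^2\|W^*A^{-1}\phi\|^2+\varsigma^2\,\phi^\top A^{-1}\phi.$$

Let $A'=A+\phi\phi^\top$. Since $A^{-1}\phi=(1+\phi^\top A^{-1}\phi)A'^{-1}\phi$, replacing $A$ by $A'$ costs a factor of at most $(1+1/\Lambda)^2$. The $T_0+1$ features are exchangeable, so in expectation we may then replace $\phi\phi^\top$ by $(A'-\Lambda I)/(T_0+1)$. The expected regret of each remaining round is therefore at most

$$\Big(1+\frac1\Lambda\Big)^2\Big(\lambda+\frac{\varsigma^2d(\lambda)}{T_0}\Big)\le\Big(1+\frac1\Lambda\Big)^2\rho\left(\sqrt\epsilon+\frac12\Big(1+\frac{6\sqrt\epsilon}\sigma\Big)^2\frac{d(\lambda)}{d(\rho)}\right).$$

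Here $\Lambda\ge p^2\sigma^2d(\rho)/(2\sqrt\epsilon)$ and $d(\lambda)/d(\rho)\to1$. Let $T\to\infty$ and then $\epsilon\to0$. Each of the two phases contributes at most $\frac12$ to $\limsup R^*_{\rm iid}(T)/\rho$. □

## F Proof of Equation (5)

After scaling and translation, the bandwidth is one and $[-c,c]^n\subset S\subset\{\|s\|\le c'\}$, with $0<c\le1$. The nonzero spectrum of $\Sigma_\mu$ does not depend on the choice of feature map, so we use

$$\phi_\alpha(s)=e^{-\|s\|^2/2}s^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N^n.$$

There are $M_j=\binom{j+n-1}{n-1}$ indices of degree $j$. Let $F(x)$ be either $\log(1+x/\lambda)$ or $x/(x+\lambda)$. Both are increasing and concave.

**Upper bound.** For any $\mu$, a diagonal entry of $\Sigma_\mu$ of degree $j$ is at most $b_j^+=c'^{\,2j}/j!$. Jensen's inequality on each basis vector gives

$$\operatorname{tr}F(\Sigma_\mu)\le\sum_jM_jF(b_j^+).$$

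**Lower bound.** Let $\mu$ be uniform on $[-c,c]^n$. By the three-term recurrence, the absolute coefficients of the Legendre polynomial of degree $j$ sum to at most $3^j$. Expanding in normalized products of Legendre polynomials shows that every $P=\sum_{|\alpha|\le j}c_\alpha s^\alpha$ satisfies

$$\sum_\alpha c_\alpha^2\le C_1^{\,j+1}\int P^2d\mu,$$

where $C_1$ depends only on $n$ and $c$. Since $\alpha!\le j!$, every $w$ supported on degrees at most $j$ has

$$w^\top\Sigma_\mu w\ge b_j^-\|w\|^2,\qquad b_j^-=e^{-n}C_1^{-j-1}/j!.$$

By the Courant–Fischer theorem, at least $M_0+\dots+M_j$ eigenvalues are at least $b_j^-$. Hence $\operatorname{tr}F(\Sigma_\mu)\ge\sum_jM_jF(b_j^-)$.

**Asymptotics.** Both sequences satisfy $\log b_j^\pm=-j\log j+O(j+1)$. Let $K=L/\log L$ and fix $\eta\in(0,1)$.

For large $L$ and all $j\ge(1+\eta)K$, we have $b_j^\pm/\lambda\le e^{-j}$. These terms contribute $o(1)$ to either sum. Uniformly over $j\le2K$,

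$$\log(b_j^\pm/\lambda)=L\,(1-j/K+o(1)).$$

For $F(x)=x/(x+\lambda)$, the values $F(b_j^\pm)$ are at most one, and they tend to one uniformly over $j\le(1-\eta)K$. Since $\eta$ is arbitrary, both sums are asymptotic to $K^n/n!$.

For $F(x)=\log(1+x/\lambda)$, both sums are asymptotic to

$$LK^n\int_0^1\frac{x^{n-1}}{(n-1)!}(1-x)\,dx=\frac{LK^n}{(n+1)!}.\qquad\square$$
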